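# Pathwise Summation to Bound the Mean Field Error of Excitatory Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning with a networked point process requires the expected number of future events. Song, Ren & Li (2024) estimate this number with one deterministic rollout, and their main theorem bounds the resulting error. We give a three-step proof of their bound, with a slightly smaller constant and no auxiliary lemma. The proof sums the Lipschitz inequality along a sample path and takes expectations only afterwards. It relies on two things that the original argument also uses: the one-step transition is a contraction, and count vectors are measured in a normalized norm. The printed hypotheses do not imply the first and do not specify the second. We show by counterexamples that the theorem is false if either is dropped.

## 1 Introduction

Daily infection counts in neighboring counties excite one another, as do congestion counts on neighboring lanes. A planner who wants to reduce these counts must predict their total under many candidate interventions. Simulation is expensive, because every sampled count changes the later dynamics. Song et al. (2024) avoid it by feeding the model each count's intensity in place of the count. Their Theorem 1 says that the error of this *mean field estimator* is at most linear in the number of nodes and in the horizon, with an explicit constant.

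Their proof controls the expected state error at each time separately. After two propositions on the transition map, a lemma splits the one-step error into three terms, finds the fixed point of the resulting recursion, and unrolls the recursion around that point. A final calculation adds up the bounds.

In this paper, we use the fact that the theorem asks only for the *total* error. On each sample path, the total satisfies one linear inequality, which can be solved by subtraction. Our contributions are:

- We prove the error bound with no induction, fixed point, geometric series or splitting of the count error. The complete proof is Appendix A.1.
- We improve the factor $(t+1)(\sqrt{L_0}+L_0)$ to $t\sqrt{L_0+L_0^2}$.
- We show that the printed theorem is false without contraction, and false for the usual unnormalized norms even with contraction. No proof can therefore dispense with these two points.

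## 2 Preliminaries

**Model.** There are $N$ nodes, with influence matrix $\mathbf W=[w_{m\to n}]$, and jump times $\tau_0<\tau_1<\cdots$. Let $\mathbf h_n^i\in\mathbb R^d$ be the state of node $n$ just before the jump at $\tau_i$, with $\mathbf h^0$ fixed. Given the past, the counts $x_n^i$ are independent Poisson variables with means $\lambda_n^i=g_n(\mathbf h_n^i)\ge0$. The states jump through a kernel $\phi$ and then follow the equation $\dot h=f(\tau,h)$. Writing $\Psi_i$ for the flow from $\tau_i$ to $\tau_{i+1}$, we have

$$
\mathbf h_n^{i+1}=\mathcal T_n(\mathbf h^i,\mathbf x^i),\qquad
\mathcal T_n(\mathbf h,\mathbf x):=\Psi_i\Big(\sum_m w_{m\to n}\,\phi(\mathbf h_m,x_m)\Big).
$$

As in Song et al., the dependence of $\mathcal T_n$ on $i$ is suppressed.

**Mean Field Estimator.** The deterministic rollout is

$$
\hat{\mathbf h}^0=\mathbf h^0,\qquad
\hat\lambda_n^i=g_n(\hat{\mathbf h}_n^i),\qquad
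\hat{\mathbf h}_n^{i+1}=\mathcal T_n(\hat{\mathbf h}^i,\hat{\boldsymbol\lambda}^i).
$$

The undiscounted cumulative cost and its estimator are

$$
J(t)=\sum_{i=0}^t\sum_{n=1}^N\mathbb E[x_n^i],\qquad
\hat J(t)=\sum_{i=0}^t\sum_{n=1}^N\hat\lambda_n^i .
$$

**Norms.** Node states carry the Euclidean norm. Song et al. do not name a norm on the input $(\mathbf h,\mathbf x)$ of $\mathcal T_n$. Their proof treats it as normalized: it passes from the network's state error to a single node's, and it bounds errors in count vectors independently of $N$. To make this precise, put $|\mathbf x|_q=(\frac1N\sum_n|x_n|^q)^{1/q}$ and call the input norm *normalized* if

$$
\|(\mathbf h,\mathbf x)\|\le\max_n\|\mathbf h_n\|+|\mathbf x|_2 . \tag{1}
$$

Examples are the mean over nodes, the root mean square over nodes, and the right side of (1) itself.

**Constants.** Let $L_{\mathcal T_n}$ be the Lipschitz constant of $\mathcal T_n$, taken over all steps before the horizon. Put $L=\max_nL_{\mathcal T_n}$. Let $L_g$ be the largest of the Lipschitz constants of the $g_n$.

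## 3 Error of the Mean Field Estimator

### 3.1 Original Statement: Three Conditions

Theorem 1 of Song et al. assumes the following.

- **(C1)** The maps $f$ and $\phi$ have Lipschitz constants $L_f,L_\phi<1$.
- **(C2)** The matrix $\mathbf W$ has spectral radius below $1$.
- **(C3)** Each $g_n$ is Lipschitz and takes values in $[0,L_0]$.

With $M_n=L_{\mathcal T_n}(\sqrt{L_0}+L_0)$, its conclusion is

$$
|J(t)-\hat J(t)|\le N(t+1)\,L_g\,\frac{\max_nM_n}{1-\max_nL_{\mathcal T_n}}
=N(t+1)\,L_g\,\frac{L}{1-L}\,\big(\sqrt{L_0}+L_0\big). \tag{2}
$$

In the original proof, (C1) and (C2) serve only to assert that $L<1$.

### 3.2 Main Result: Summing Before Averaging

We regard the two rollouts as one contractive system driven by two inputs, $\mathbf x^i$ and $\hat{\boldsymbol\lambda}^i$. On every path, the total gap between the states is at most $L/(1-L)$ times the total gap between the inputs. One Poisson second moment bounds the input gap. This gives the following theorem, proved in Appendix A.1.

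**Theorem 1 (Mean Field Error Bound).** *Fix any normalized input norm, and assume that:*

1. *each $g_n$ is Lipschitz and takes values in $[0,L_0]$;*
2. *$L<1$.*

*Then*

$$
|J(t)-\hat J(t)|\le N\,t\,L_g\,\frac{L}{1-L}\,\sqrt{L_0+L_0^2}. \tag{3}
$$

*In particular, (2) holds.*

The assumption $L<1$ discards no nontrivial case in which (2) is true. If $L=1$, the right side of (2) is undefined. If $L>1$, it is negative unless $L_g=0$, and in that case $J=\hat J$.

## 4 Understanding the Hypotheses: Two Counterexamples

**Contraction.** Proposition 1 of Song et al. derives $L<1$ by bounding the effect of the flow by a power of $L_f$. However, a flow with $L_f<1$ can expand distances by $e^{L_f(\tau_{i+1}-\tau_i)}$. The resulting failure cannot be repaired by changing the constant in (2).

**Proposition 1 (Contraction Cannot Be Dropped).** *Conditions (C1)–(C3) imply no bound $|J(t)-\hat J(t)|\le C\,N(t+1)L_g$ with a finite $C$ depending only on $f,\phi,\mathbf W,L_0$ and the jump times.*

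**Normalization.** Even when $L<1$, the validity of (2) depends on the norm.

**Proposition 2 (Normalization Cannot Be Dropped).** *Let $2<q<\infty$. For every sufficiently large $N$, some model satisfies (C1)–(C3) and has the following property. For every input norm with $\|(\mathbf h,\mathbf x)\|\ge|\mathbf x|_q$, we have $L\le\frac12$, yet (2) fails at $t=1$.*

Proposition 2 applies to every unnormalized $\ell^p$ norm, $1\le p\le\infty$. Together with Theorem 1, it also settles the family of norms $\max_n\|\mathbf h_n\|+|\mathbf x|_q$ with $q\ge1$: the bound (2) holds for all contractive models satisfying (C1)–(C3) exactly when $q\le2$. Both propositions are proved in Appendix D, and neither is used in the proof of Theorem 1.

## 5 Conclusions

The error bound of Song et al. follows from one summed Lipschitz inequality and one second moment. Summing before taking expectations removes the need to solve a recursion and gives a slightly better constant. The statement should include the contraction condition and specify its norm, since it can fail otherwise.

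## A Technical Details of the Error Bound

### A.1 Proof of Theorem 1

Put $e_i=\max_n\|\mathbf h_n^i-\hat{\mathbf h}_n^i\|$, $\;r_i=|\mathbf x^i-\hat{\boldsymbol\lambda}^i|_2$, and $S=\sum_{i=0}^te_i$.

**Step 1.** We have $e_0=0$. By (1) and the definition of $L$, we have $e_{i+1}\le L(e_i+r_i)$. Summing over $0\le i<t$ gives $S\le LS+L\sum_{i<t}r_i$. On every sample path $S$ is finite, so

$$
S\le\frac{L}{1-L}\sum_{i<t}r_i .
$$

**Step 2.** Given $\mathbf h^i$, the count $x_n^i$ has mean and variance $\lambda_n^i$. Both $\lambda_n^i$ and the deterministic number $\hat\lambda_n^i$ lie in $[0,L_0]$, so

$$
\mathbb E\big[(x_n^i-\hat\lambda_n^i)^2\,\big|\,\mathbf h^i\big]=\lambda_n^i+(\lambda_n^i-\hat\lambda_n^i)^2\le L_0+L_0^2 .
$$

Averaging over $n$ gives $\mathbb E[r_i]\le\sqrt{\mathbb E[r_i^2]}\le\sqrt{L_0+L_0^2}$.

**Step 3.** Since $\mathbb E[x_n^i]=\mathbb E[g_n(\mathbf h_n^i)]$,

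$$
|J(t)-\hat J(t)|
=\Big|\mathbb E\sum_{i=0}^t\sum_{n=1}^N\big(g_n(\mathbf h_n^i)-g_n(\hat{\mathbf h}_n^i)\big)\Big|
\le NL_g\,\mathbb E[S]
\le N\,t\,L_g\,\frac{L}{1-L}\sqrt{L_0+L_0^2}.
$$

This is (3). It implies (2) because $\sqrt{L_0+L_0^2}\le\sqrt{L_0}+L_0$. ∎

### A.2 Other Readings of the Lipschitz Constant

The same proof covers two further readings of the original statement.

**Other norms on counts.** Steps 1 and 3 work with any norm in place of $|\cdot|_2$ in (1). The original proof uses the estimates $\mathbb E\|\mathbf x^i-\boldsymbol\lambda^i\|\le\sqrt{L_0}$ and $\|\boldsymbol\lambda^i-\hat{\boldsymbol\lambda}^i\|\le L_0$. For any norm in which these are valid, $\mathbb E[r_i]\le\sqrt{L_0}+L_0$, and (2) follows.

**Euclidean norms on the whole network.** Suppose that $L<1$ is instead a Euclidean Lipschitz constant of the full map $(\mathcal T_1,\dots,\mathcal T_N)$. Take $e_i=(\frac1N\sum_n\|\mathbf h_n^i-\hat{\mathbf h}_n^i\|^2)^{1/2}$. Then $e_{i+1}\le L(e_i+r_i)$, and $\sum_n\|\mathbf h_n^i-\hat{\mathbf h}_n^i\|\le Ne_i$ by Cauchy–Schwarz. Hence (3) holds with the same proof.

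In this reading one may take $L=\kappa L_\phi\|\mathbf W\|_2$, where $\kappa$ is a Lipschitz constant for the flows $\Psi_i$. If $\mathbf W$ is symmetric and $\kappa\le1$, then (C1) and (C2) do give $L<1$.

## B Related Work

**Mean Field Estimator.** The closest work is Song et al. (2024), and we know of no other proof of their bound. The model, the estimator and the form of (2) are theirs. So are the comparison of the two rollouts through the Lipschitz property of $\mathcal T_n$ and the passage from counts to states in Step 3. Steps 1 and 2 replace their Lemma 1.

**Contractive Systems.** Step 1 is a standard device in control theory, where its conclusion is called a finite incremental gain (Zames, 1966). Manchester et al. (2021, Section VI) present the analogous summation for squared errors in recurrent networks. Miller & Hardt (2019) use contraction to compare a recurrent model with its truncation. Step 2 is the usual bias–variance identity. We claim neither tool as new.

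**Point Processes on Large Networks.** Delattre et al. (2016) prove mean field limits for Hawkes processes. Armillotta & Fokianos (2023) give contraction conditions for the stability of nonlinear network count models. Khabou et al. (2026, Proposition 3.4) also compare a Poisson autoregression with the recursion in which intensities replace counts. In their model, counts enter through a linear sum with weights of order $1/N$, and the error per node vanishes as $N$ grows.

## C Limitations

Theorem 1 bounds the error per node and per step by a constant, which need not be small. The proof uses only that the substituted inputs lie in $[0,L_0]$, so it does not explain why the intensity is a better substitute than another value in that interval. For a trained model, the condition $L<1$ must be checked or enforced separately.

## D Technical Details of the Counterexamples

### D.1 Proof of Proposition 1

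Take $N=d=1$, $\tau_i=i$, $h^0=0$ and $w_{1\to1}=\frac9{10}$. For $\eta>0$, let

$$
f(h)=h\log\tfrac52,\qquad
\phi(h,x)=\tfrac23(h+x-1),\qquad
g(h)=\max\{\tfrac12,\,1-\eta|h|\}.
$$

Then $L_f=\log\frac52<1$ and $L_\phi=\frac{2\sqrt2}{3}<1$. Thus (C1)–(C3) hold, with $L_0=1$ and $L_g=\eta$.

The flow multiplies the state by $\frac52$, so $\mathcal T(h,x)=\frac32(h+x-1)$. The deterministic rollout stays at $\hat h^i=0$, with $\hat\lambda^i=1$.

Since counts are nonnegative, the random rollout satisfies $h^{i+1}-3\ge\frac32(h^i-3)$. The event $\{x^0\ge4\}$ has a probability $p>0$ that does not depend on $\eta$. On this event $h^1\ge\frac92$, so $h^i\ge3+(\frac32)^i$ for all $i\ge1$. Hence, on this event, $g(h^i)=\frac12$ for all $i$ beyond a deterministic threshold. Because $g\le1$ everywhere,

$$
\liminf_{t\to\infty}\frac{\hat J(t)-J(t)}{t+1}\ge\frac p2 .
$$

The proposed bound would give $p/2\le C\eta$ for every $\eta>0$, which is impossible. ∎

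### D.2 Proof of Proposition 2

Take $d=1$, $\mathbf h^0=0$, and $w_{m\to n}=\frac1{2N}$ for all $m,n$. The spectral radius of $\mathbf W$ is $\frac12$. Let $c(x)=\min\{1,\max\{x,1/N\}\}$, applied coordinatewise to vectors, and set

$$
\phi(h,x)=2^{1-q}c(x)^q,\qquad
g_n(h)=\frac{1-\min\{|h|,\frac12\}}{N}.
$$

Then $L_\phi\le q\,2^{1-q}<1$ and $L_0=L_g=1/N$. After the jump, every node has the state $s=(|c(\mathbf x)|_q/2)^q$. This lies in $[a,1]$, where $a=(2N)^{-q}$.

Let $f(h)=-\theta h\log h$ on $[a,1]$, extended continuously by constants outside this interval. Choose $\theta=1/(2+2|\log a|)$, so that $L_f\le\frac12$. The solution starting from $s\in[a,1]$ equals $s^{\exp(-\theta u)}$ after time $u$. With $\tau_1-\tau_0=(\log q)/\theta$, we therefore get

$$
\mathcal T_n(\mathbf h,\mathbf x)=s^{1/q}=\tfrac12|c(\mathbf x)|_q .
$$

Since $c$ is $1$-Lipschitz, $L\le\frac12$ for every norm in the statement. At $t=1$, the right side of (2) is thus at most $2(N^{-1/2}+N^{-1})$.

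At step $1$, all nodes share one state $h^1\in[0,\frac12]$, and the deterministic state is $\hat h^1=\frac1{2N}$. The initial counts are independent Poisson variables of mean $1/N$. With probability $1-e^{-1}$, at least one is positive, and then $h^1\ge\frac12N^{-1/q}$. Therefore

$$
\hat J(1)-J(1)=\mathbb E[h^1]-\hat h^1\ge\frac{1-e^{-1}}2\,N^{-1/q}-\frac1{2N}.
$$

Since $1/q<1/2$, this exceeds $2(N^{-1/2}+N^{-1})$ for all sufficiently large $N$. ∎
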